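\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[top=3cm,bottom=3cm,left=2cm,right=2cm]{geometry}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\hh}{\mathcal H}
\newcommand{\nor}[1]{\lVert #1\rVert}
\newcommand{\scal}[2]{\langle #1,#2\rangle}
\newcommand{\cvon}{\mathrm{CV}_{on}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{ex}{Example}
\newtheorem{defn}{Definition}[section]

\title{Online Stability, Strong Consistency, and the\\ Step Sizes of Stochastic Gradient Descent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Leave-one-out stability characterizes the consistency of empirical risk minimization. Poggio, Voinea and Rosasco \cite{PVR} proposed an online counterpart, \emph{$\cvon$ stability}, and proved it for stochastic gradient descent (SGD) in finite dimension with square summable steps, together with a partial converse. This note determines exactly which decreasing step sizes make SGD $\cvon$ stable, and which make it strongly consistent, for nonnegative smooth convex losses on a Hilbert space. If only finite risk is assumed, each property holds for all problems if and only if $\gamma_n=O(n^{-1/2})$. If the loss at the origin is bounded, the exact condition is $\gamma_n=O(n^{-1/3})$. If a minimizer also exists, it is $O(n^{-1/4})$ for stability and $o(n^{-1/4})$ for consistency. We also show that, for steps with any polynomial decay, a pathwise form of stability implies consistency, and is equivalent to convergence for each well-posed problem with an interior minimizer.
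\end{abstract}

\tableofcontents

\section{Learning, Consistency and Stability}

This section fixes the notation and reviews what is known.

\subsection{Basic Setting}

The data $z_0,z_1,\dots$ are independent with law $\rho$ on a space $Z$. We write $S_n=(z_0,\dots,z_{n-1})$, and $\E_n,\P_n$ for expectation and probability given $S_n$. Let $\hh$ be a separable Hilbert space and $K\subset\hh$ a closed convex set containing $0$. The loss $V:\hh\times Z\to\R_+$ is measurable, and each $V(\cdot,z)$ is convex with $M$-Lipschitz gradient. Put
$$
I(f)=\E_zV(f,z),\qquad I_*=\inf_{f\in K}I(f),\qquad F(f)=I(f)-I_*.
$$
We always assume $I(0)<\infty$, and call $(\hh,K,V,\rho)$ a \emph{problem}. It has \emph{order} $q\in[1,\infty]$ if $V(0,\cdot)\in L^q(\rho)$, so every problem has order $1$. A minimizer of $I$ in $K$ need not exist. When one does, it is denoted by $f_K$. The problem is \emph{well-posed} if every minimizing sequence in $K$ converges in norm to $f_K$. In finite dimension this holds whenever there is a unique minimizer.

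\begin{ex}[Least squares]\label{ex:ls}
Let $z=(x,y)$ with $\nor x\le1$ and $y\in[0,1]$, and let $V(f,z)=\frac12(\scal fx-y)^2$. This is regression with a bounded kernel. The problem has order $\infty$, and often has no minimizer.
\end{ex}

\subsection{The Online Algorithm and Its Consistency}

With $\Pi_K$ the projection onto $K$, SGD is given by $f_0=0$ and
$$
f_{n+1}=\Pi_K(f_n-\gamma_ng_n),\qquad g_n=\nabla V(f_n,z_n).
$$
Replacing $V$ by $V/M$ and $\gamma_n$ by $M\gamma_n$ does not change the iterates, so we take $M=1$ throughout. The steps are deterministic, and we always assume
\begin{equation}\label{steps}
\tfrac12\ge\gamma_0\ge\gamma_1\ge\cdots,\qquad \gamma_n\to0,\qquad \sum_n\gamma_n=\infty.
\end{equation}
SGD is \emph{strongly consistent} if $I(f_n)\to I_*$ almost surely. For a well-posed problem this is the same as $f_n\to f_K$ almost surely.

\subsection{Stability and Convergence in Earlier Work}

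The batch equivalence between stability and consistency is in \cite{PRMN}, and the online notion studied here is from \cite{PVR}. Other notions of stability have been used to bound regret \cite{RB} and the generalization gap of SGD \cite{HRS}.

For smooth losses in kernel spaces, Lei, Shi and Guo \cite{LSG} prove strong consistency when a minimizer exists and $\sum\gamma_n^2<\infty$. Larger steps are known to work under further hypotheses. The ODE method allows them in finite dimension if the iterates are bounded \cite{Ben}. High probability bounds allow them if the gradient noise has light tails uniformly in $f$ \cite{LZ}, which in general fails in Example~\ref{ex:ls}. Nguyen et al.\ \cite{NNNM} show that $\sum\gamma_n^p<\infty$ suffices in $\R^d$ for noise with $p$ moments. For $p>2$ they need either a drift condition of the strongly convex type, or a bounded solution set and a moment bound uniform in $f$. They leave open the critical case $\gamma_n\asymp n^{-1/p}$ with i.i.d.\ noise. Theorem~\ref{th:iff} settles that case for our losses, for $p\ge2$, without strong convexity.

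Necessary and sufficient conditions in terms of weighted sums of the noise along the trajectory are classical \cite{WCK}. The conditions below involve only single updates, or only the step sizes. Ou, Paudice and Wang \cite{OPW} find nearly optimal almost sure rates under second moment assumptions when a minimizer exists. Their exponents $1/3$ and $1/4$ describe the decay of the error. Ours are thresholds for the step sizes, and to our knowledge are new.

\section{Stability and Convergence of SGD}

Both notions of stability that we use concern the decrease of the loss on the point just seen,
$$
\Delta_n=V(f_n,z_n)-V(f_{n+1},z_n).
$$

\begin{defn}
SGD is \emph{$\cvon$ stable} (with rate $C\gamma_n$) if there is a nonrandom $C$, which may depend on the problem and the steps, such that almost surely
$$
0\le\E_n\Delta_n\le C\gamma_n\quad\text{for all large }n.
$$
It is \emph{pathwise stable} if the random variable $\delta=\limsup_n\gamma_n\Delta_n$ is almost surely zero.
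\end{defn}

The first notion is that of \cite{PVR}, except that we allow the value $0$, which occurs only when the update does not move. The main theorem of \cite{PVR} gives $\cvon$ stability in finite dimension when $\sum\gamma_n^2<\infty$, the minimizer is unique and interior, and the gradients satisfy a growth condition. Its partial converse derives $f_n\to f_K$ from stability, again for square summable steps. Theorem~\ref{th:main}, our main result, replaces these hypotheses by exact conditions. Theorems~\ref{th:conv} and~\ref{th:iff} give the converse.

\subsection{Preliminary Facts}

Write $d_n=\nor{f_{n+1}-f_n}$ and $\xi_n=g_n-\nabla I(f_n)$. The letters $c,C$ denote positive constants that may change from line to line. The first lemma collects standard inequalities.

\begin{lemma}
For all $f,f'\in\hh$ and $u\in K$,
\begin{gather}
\nor{\nabla V(f,z)}^2\le2V(f,z),\qquad \sqrt{I(f')}\le\sqrt{I(f)}+\nor{f-f'}/\sqrt2,\label{self}\\
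(1-\gamma_n/2)\,d_n^2\le\gamma_n\Delta_n\le\gamma_n^2\nor{g_n}^2,\qquad d_n\le\gamma_n\nor{g_n},\label{jump}\\
\nor{f_{n+1}-u}^2\le\nor{f_n-u}^2-2\gamma_n\scal{g_n}{f_n-u}+\gamma_n^2\nor{g_n}^2,\label{dist}\\
\E_n\nor{f_{n+1}-u}^2\le\nor{f_n-u}^2-\gamma_nF(f_n)+2\gamma_nF(u)+2\gamma_n^2I_*.\label{Edist}
\end{gather}
\end{lemma}

\begin{proof}
Smoothness gives $0\le V(f-\nabla V(f,z),z)\le V(f,z)-\frac12\nor{\nabla V(f,z)}^2$. It follows that $\sqrt{V(f',z)}\le\sqrt{V(f,z)}+\nor{f-f'}/\sqrt2$, and Minkowski's inequality completes \eqref{self}. In particular $I$ is finite, $\nabla I=\E_z\nabla V$, all $f_n$ and $g_n$ are square integrable, and
$$
\E_n\nor{\xi_n}^2\le\E_n\nor{g_n}^2\le2I(f_n).
$$
Since $\Pi_K$ is nonexpansive, $d_n\le\gamma_n\nor{g_n}$ and \eqref{dist} hold. Let $s=\scal{g_n}{f_n-f_{n+1}}$. Smoothness and convexity give $s-d_n^2/2\le\Delta_n\le s$, and the variational inequality for $\Pi_K$ gives $\gamma_ns\ge d_n^2$. This proves \eqref{jump}. For \eqref{Edist}, take $\E_n$ in \eqref{dist} and use convexity and $2\gamma_n^2\le\gamma_n$.
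\end{proof}

Taking conditional expectations in \eqref{jump} gives
\begin{equation}\label{cv}
0\le\E_n\Delta_n\le2\gamma_nI(f_n),\qquad\text{and}\qquad
\E_n\Delta_n\ge\tfrac12\gamma_n\E_n\nor{g_n}^2\quad\text{if }K=\hh.
\end{equation}

We shall follow the risk through its Moreau envelope
$$
F_\lambda(f)=\min_{u\in K}\Big\{F(u)+\frac{\nor{f-u}^2}{2\lambda}\Big\}.
$$
We have $0\le F_\lambda\le F$ on $K$, and $F_\lambda(f)$ decreases to $0$ as $\lambda\to\infty$. Applying \eqref{self} at the minimizing $u$ gives
\begin{equation}\label{back}
\sqrt{I(f)}\le\sqrt{I_*}+\sqrt{2F_1(f)}.
\end{equation}
For a fixed horizon $n$, define
$$
\lambda_k=1+\sum_{i=k}^{n-1}\gamma_i,\qquad W_k=F_{\lambda_k}(f_k),\qquad
h_k=\frac{\gamma_k}{\lambda_{k+1}},\qquad \epsilon_{s,n}=\sum_{k=s}^{n-1}\gamma_kh_k,
$$
and let $u_k$ be the point attaining $W_k$, which is a continuous function of $f_k$. Note that $W_n=F_1(f_n)$ and $W_k\le F_1(f_k)$. Since $\lambda_k/\lambda_{k+1}=1+h_k$ and $h_k\le2\log(1+h_k)$,
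\begin{equation}\label{log}
\sum_{k=s}^{l-1}\gamma_kh_k\le2\gamma_s\log(1+l),\qquad 0\le s\le l\le n.
\end{equation}

The use of an envelope whose parameter is the remaining sum of the steps is due to Grimmer and Shen \cite{GS} and Condat and Richt\'arik \cite{CR}; see also \cite{ZG,OPW}. Related bounds in expectation for smooth convex losses are in \cite{ASSK,GCKP}. The next two lemmas adapt these ideas to our setting.

\begin{lemma}
For $k<n$,
\begin{gather}
W_{k+1}\le W_k-h_k\big(F(f_k)-W_k\big)-h_k\scal{\xi_k}{f_k-u_k}+\tfrac12\gamma_kh_k\nor{g_k}^2,\label{W1}\\
\sqrt{W_{k+1}}\le(1+\gamma_k)\sqrt{W_k}+d_k/\sqrt2.\label{W2}
\end{gather}
For $s\le l\le n$, with $\epsilon=\epsilon_{s,n}$,
\begin{gather}
\E_s[W_l+I_*]\le e^{\epsilon}(W_s+I_*),\label{W3}\\
\E_s\sum_{k=s}^{n-1}\gamma_kh_kI(f_k)\le(2\gamma_s+\epsilon)\,e^{\epsilon}(W_s+I_*).\label{W4}
\end{gather}
\end{lemma}

\begin{proof}
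Use $u_k$ as a competitor in the minimum defining $W_{k+1}$. By \eqref{dist},
$$
\lambda_{k+1}W_{k+1}\le\lambda_kW_k-\gamma_kF(u_k)-\gamma_k\scal{g_k}{f_k-u_k}+\tfrac12\gamma_k^2\nor{g_k}^2.
$$
Convexity gives $F(u_k)+\scal{\nabla I(f_k)}{f_k-u_k}\ge F(f_k)$. Dividing by $\lambda_{k+1}$ proves \eqref{W1}. The same competitor and the triangle inequality give
$\sqrt{W_{k+1}}\le\sqrt{(1+h_k)W_k}+d_k/\sqrt{2\lambda_{k+1}}$, hence \eqref{W2}.

Next write $I(f_k)=(F(f_k)-W_k)+(W_k+I_*)$, a sum of two nonnegative terms, and set
$$
X_l=W_l+I_*+\frac12\sum_{k=s}^{l-1}h_k\big(F(f_k)-W_k\big).
$$
As $\gamma_l\le\frac12$, \eqref{W1} gives $\E_lX_{l+1}\le(1+\gamma_lh_l)X_l$. Thus $\E_sX_l\le e^\epsilon(W_s+I_*)$, which implies \eqref{W3}. By the same splitting, the left side of \eqref{W4} is at most $2\gamma_s\E_sX_n+\epsilon\max_l\E_sX_l$.
\end{proof}

\begin{lemma}\label{lem:mean}
If $\gamma_n=O(n^{-a})$ for some $a>0$, then $\E I(f_n)\to I_*$, and $F_1(f_{2^j})\to0$ almost surely.
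\end{lemma}

\begin{proof}
By \eqref{log}, the indices $2^j\le k<2^{j+1}$ contribute at most $C(j+1)2^{-aj}$ to $\epsilon_{0,n}$, uniformly in $n$. For fixed $k$ we have $h_k\to0$ as $n\to\infty$. Hence $\epsilon_{0,n}\to0$ by dominated convergence. Also $W_0=F_{\lambda_0}(0)\to0$. So \eqref{W3} gives $\E F_1(f_n)\to0$, and \eqref{back} gives the first claim.

Let $G_j=F_1(f_{2^j})+I_*$. With horizon $2^{j+1}$, \eqref{W3} gives
$\E_{2^j}G_{j+1}\le\exp(C(j+1)2^{-aj})\,G_j$.
By the Robbins--Siegmund lemma (Appendix~\ref{app:mart}), $G_j$ converges almost surely. By Fatou's lemma the limit is $I_*$.
\end{proof}

\subsection{Stability of SGD}

We begin with pathwise stability. The iterates need not be bounded, and the proof controls their growth.

\begin{theorem}\label{th:stab}
Let the problem have order $q<\infty$, and let $\gamma_n=O(n^{-1/(2q)})$.
\begin{itemize}
\item[(a)] If $\gamma_n=O(n^{-1/3})$, then $\delta=0$ almost surely.
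\item[(b)] If a minimizer exists and $L=\limsup_nn\gamma_n^4<\infty$, then $\delta\le4LI_*$ almost surely.
\end{itemize}
\end{theorem}

\begin{proof}
All asymptotic statements in this proof hold almost surely. By the Borel--Cantelli lemma, $V(0,z_n)=o(n^{1/q})$. Since $\nor{g_n}\le\sqrt{2V(0,z_n)}+\nor{f_n}$, inequality \eqref{jump} gives
\begin{equation}\label{red}
\delta\le\limsup_n\gamma_n^2\nor{f_n}^2.
\end{equation}
Fix $u\in K$ and put $D_n=\nor{f_n-u}^2$. Suppose $\theta>0$ satisfies $\sum n^{-\theta}(\gamma_nF(u)+\gamma_n^2)<\infty$. Then \eqref{Edist} and the Robbins--Siegmund lemma, applied to $n^{-\theta}D_n$, give
\begin{equation}\label{crude}
D_n=O(n^\theta),\qquad\sum_nn^{-\theta}\gamma_nF(f_n)<\infty.
\end{equation}
We shall also use that $\sup_n\E I(f_n)<\infty$, by Lemma~\ref{lem:mean}.

(a) Take $\theta=3/4$. The martingale differences $\gamma_n\scal{\xi_n}{f_n-u}$ have conditional variances at most $2\gamma_n^2I(f_n)D_n$. After multiplication by $n^{-4/3}$ these are $O(n^{-5/4}I(f_n))$, which is summable. By the martingale strong law (Appendix~\ref{app:mart}), the partial sums of these differences are $o(n^{2/3})$. The series $\sum n^{-2/3}\gamma_n^2\nor{g_n}^2$ has finite mean, so $\sum_{k<n}\gamma_k^2\nor{g_k}^2=o(n^{2/3})$ by Kronecker's lemma. Summing \eqref{dist} and using $\scal{\nabla I(f_k)}{f_k-u}\ge-F(u)$, we get
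$$
\limsup_nn^{-2/3}\nor{f_n}^2\le CF(u),
$$
where $C$ depends only on the steps. Letting $u$ run through a minimizing sequence gives $\nor{f_n}^2=o(n^{2/3})$. Now apply \eqref{red}.

(b) By (a) we may assume $q\ge3/2$, so that $\nor{\nabla V(f_K,\cdot)}\in L^3(\rho)$. Take $u=f_K$ and $\theta=3/5$. Put $Y_n=V(f_n,z_n)-V(f_K,z_n)$, so that $\E_nY_n=F(f_n)\ge0$. By \eqref{dist}, \eqref{self} and convexity,
\begin{equation}\label{fine}
D_{n+1}\le D_n-2\gamma_n(1-\gamma_n)Y_n+2\gamma_n^2V(f_K,z_n).
\end{equation}
Write $Y_n=U_n+B_n$, where $U_n=\scal{\nabla V(f_K,z_n)}{f_n-f_K}$ and $0\le B_n\le D_n/2$. Optimality of $f_K$ gives $\E_nU_n\ge0$, hence $\E_nB_n\le F(f_n)$. Since the loss is nonnegative,
$$
\E_n|U_n|\le\E_n|Y_n|+\E_nB_n\le I(f_n)+I_*+F(f_n)=2I(f_n).
$$
Using $\E_nU_n^2\le(\E_n|U_n|\,\E_n|U_n|^3)^{1/2}$, we obtain
$$
\E_nY_n^2\le CI(f_n)^{1/2}D_n^{3/4}+D_nF(f_n).
$$
By \eqref{crude},
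$$
n^{-1}\gamma_n^2\,\E_nY_n^2=O\big(n^{-21/20}I(f_n)^{1/2}+n^{-13/20}\gamma_nF(f_n)\big),
$$
and this is summable. So the martingale part of \eqref{fine} has partial sums $o(\sqrt n)$. The strong law of large numbers and summation by parts give $\sum_{1\le k<n}k^{-1/2}V(f_K,z_k)=(2I_*+o(1))\sqrt n$. Therefore $\limsup n^{-1/2}D_n\le4\sqrt L\,I_*$, and \eqref{red} finishes the proof.
\end{proof}

\subsection{From Stability to Convergence}

The following converse holds for every problem. It needs no minimizer, no bound on the iterates and no moment beyond $I(0)<\infty$.

\begin{theorem}\label{th:conv}
Let $\gamma_n=O(n^{-a})$ with $0<a\le1$, and let $r=\lfloor1/a\rfloor$. Then almost surely
$$
\limsup_n\sqrt{I(f_n)}\le\sqrt{I_*}+r\sqrt\delta.
$$
In particular, pathwise stability implies strong consistency and $\cvon$ stability.
\end{theorem}

\begin{proof}
A single rise of the envelope has small probability, though not small enough to sum over $n$. If the updates are short, a large value requires several successive rises, and the probabilities multiply. This is the stopping argument of Hoffmann-J\o rgensen \cite{HJ}, applied here to $W_k$ in place of a sum of independent variables.

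Let $m=m(n)$ be the largest power of two not exceeding $n$. Fix $J>0$ and $0<\eta\le1$. We prove that almost surely, for all large $n$,
\begin{equation}\label{claim}
d_k\le J\ \text{ for all }m\le k<n\quad\Longrightarrow\quad
\sqrt{I(f_n)}\le\sqrt{I_*}+rJ+3(r+1)\eta.
\end{equation}
By \eqref{jump}, $\limsup d_n\le\sqrt\delta$. So \eqref{claim}, for all rational $J$ and $\eta$, gives the stated bound. The assertion on $\cvon$ stability then follows from \eqref{cv}.

\emph{One rise.} Put $B=1+r(2+J)$ and use the horizon $n\ge2$. We show that for $m\le s\le n$,
\begin{equation}\label{rise}
\P_s\big(W_k\ge W_s+\eta^2\text{ for some }k\in(s,n]\big)\le Cn^{-a}\log n
\quad\text{on }\{W_s\le B^2\},
\end{equation}
with $C$ nonrandom and independent of $s$ and $n$. Let $T$ be the first such $k$, with $T=n$ if there is none. By \eqref{W1}, $W_T-W_s\le N+Q$, where
$$
N=-\sum_{k=s}^{T-1}h_k\scal{\xi_k}{f_k-u_k},\qquad
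Q=\frac12\sum_{k=s}^{n-1}\gamma_kh_k\nor{g_k}^2.
$$
Since $\nor{f_k-u_k}^2\le2\lambda_kW_k$ and $h_k\lambda_k\le\frac32\gamma_k$,
$$
h_k^2\,\E_k\scal{\xi_k}{f_k-u_k}^2\le6\gamma_kh_kI(f_k)W_k.
$$
For $s\le k<T$ we have $W_k\le B^2+1$. Thus \eqref{W4} and \eqref{log} bound both $\E_sN^2$ and $\E_sQ$ by $Cn^{-a}\log n$. A rise forces $N\ge\eta^2/2$ or $Q\ge\eta^2/2$, so \eqref{rise} follows from the inequalities of Chebyshev and Markov.

\emph{Several rises.} Let $\tau_0=m$. Let $\tau_{i+1}$ be the first $k\in(\tau_i,n]$ with $W_k\ge W_{\tau_i}+\eta^2$, and $\infty$ if there is none. Define
$$
E_n=\{\tau_{r+1}\le n,\ W_{\tau_r}\le B^2\}.
$$
On $E_n$, all of $W_{\tau_0},\dots,W_{\tau_r}$ are at most $B^2$. Conditioning successively at $\tau_r,\dots,\tau_0$ and using \eqref{rise} gives $\P(E_n)\le(Cn^{-a}\log n)^{r+1}$. Since $a(r+1)>1$, almost surely only finitely many $E_n$ occur.

\emph{Conclusion.} By this and Lemma~\ref{lem:mean}, almost surely the following hold for all large $n$: $E_n$ fails, $\sqrt{W_m}\le\eta$, and $\gamma_m(B+1)\le\eta$. Take such an $n$ and assume the premise of \eqref{claim}. If $\tau_{i+1}\le n$ and $W_{\tau_i}\le B^2$, then \eqref{W2} at $k=\tau_{i+1}-1$ gives
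$$
\sqrt{W_{\tau_{i+1}}}\le(1+\gamma_m)\big(\sqrt{W_{\tau_i}}+\eta\big)+J/\sqrt2
\le\sqrt{W_{\tau_i}}+2\eta+J/\sqrt2.
$$
By induction, $\sqrt{W_{\tau_i}}\le\eta+i(2\eta+J/\sqrt2)\le B$ for every $i\le r$ with $\tau_i\le n$. As $E_n$ fails, $\tau_{r+1}=\infty$. Comparing $W_n$ with the value at the last finite $\tau_i$ gives $\sqrt{W_n}\le2(r+1)\eta+rJ/\sqrt2$. Now \eqref{back} proves \eqref{claim}.
\end{proof}

For well-posed problems with an interior minimizer, which include those of \cite{PVR}, we obtain an equivalence.

\begin{theorem}\label{th:iff}
Let the problem be well-posed and let $\gamma_n=O(n^{-a})$ for some $a>0$. Each of the following statements implies the next:
\begin{itemize}
\item[(i)] $\sum_n\rho\{z:\gamma_n\nor{\nabla V(f_K,z)}>\varepsilon\}<\infty$ for every $\varepsilon>0$;
\item[(ii)] SGD is pathwise stable;
\item[(iii)] $f_n\to f_K$ almost surely;
\item[(iv)] $f_n\to f_K$ with positive probability.
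\end{itemize}
If $f_K$ is interior to $K$, all four are equivalent. For $\gamma_n\asymp n^{-a}$, condition (i) says that $\E_z\nor{\nabla V(f_K,z)}^{1/a}<\infty$.
\end{theorem}

\begin{proof}
By the two Borel--Cantelli lemmas, the event $\gamma_n\nor{\nabla V(f_K,z_n)}\to0$ has probability one if (i) holds, and zero otherwise.

Assume (i). By well-posedness, $F$ is bounded away from zero on $\{f\in K:\nor{f-f_K}=1\}$. By convexity its sublevel sets in $K$ are then bounded. Choose $R$ so that the conclusion of \eqref{claim}, with $J=\eta=1$, implies $\nor{f_n-f_K}\le R$. For large $k$, the bound $\nor{f_k-f_K}\le R$ in turn implies
$$
d_k\le\gamma_k\nor{g_k}\le\gamma_k\nor{\nabla V(f_K,z_k)}+\gamma_kR\le1.
$$
The premise of \eqref{claim} is empty when $n$ is a power of two. Induction within each dyadic block therefore gives $\nor{f_n-f_K}\le R$ for all large $n$. The last display then shows that $\gamma_n\nor{g_n}\to0$, and \eqref{jump} gives (ii).

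Theorem~\ref{th:conv} and well-posedness show that (ii) implies (iii), which implies (iv). Finally, suppose $f_n\to f_K$ with $f_K$ interior. Then $f_{n+1}$ is eventually interior, so the projection is inactive and $\gamma_n\nor{g_n}=d_n\to0$. Hence $\gamma_n\nor{\nabla V(f_K,z_n)}\to0$. Thus (iv) implies (i). The last sentence of the theorem is the tail sum criterion for a moment.
\end{proof}

\begin{remark}
The moment condition is the analogue for SGD of Chow's theorem on delayed averages of i.i.d.\ variables \cite{Chow}.
\end{remark}

\subsection{Necessary and Sufficient Step Sizes}

\begin{theorem}\label{th:main}
Let the steps satisfy \eqref{steps}. SGD is $\cvon$ stable, respectively strongly consistent, on every problem of a class below if and only if $\gamma_n$ satisfies the corresponding condition.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|c|c}
Problems of order $q$ & $\cvon$ stability & Strong consistency\\ \hline
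all, $1\le q\le3/2$ & $O(n^{-1/(2q)})$ & $O(n^{-1/(2q)})$\\
all, $3/2\le q\le\infty$ & $O(n^{-1/3})$ & $O(n^{-1/3})$\\
with a minimizer, $1\le q<2$ & $O(n^{-1/(2q)})$ & $O(n^{-1/(2q)})$\\
with a minimizer, $2\le q\le\infty$ & $O(n^{-1/4})$ & $o(n^{-1/4})$\\
well-posed, $1\le q<\infty$ & $O(n^{-1/(2q)})$ & $O(n^{-1/(2q)})$
\end{tabular}
\end{center}
The conditions remain necessary if we require $K=\hh$. In the second row the condition is necessary already for Example~\ref{ex:ls}.
\end{theorem}

\begin{proof}
\emph{Sufficiency.} In the second row we may take $q=3/2$, and in the fourth $q=2$. Under the conditions of the last column, $\delta=0$ almost surely. This follows from Theorem~\ref{th:stab}(a) in the first two rows, Theorem~\ref{th:stab}(b) in the next two, and Theorem~\ref{th:iff} in the last. Theorem~\ref{th:conv} then gives both properties. If in the fourth row we only have $L=\limsup n\gamma_n^4<\infty$, Theorems~\ref{th:stab}(b) and~\ref{th:conv} give $\limsup I(f_n)\le(1+8\sqrt L)^2I_*$. By \eqref{cv}, SGD is $\cvon$ stable.

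Necessity follows from three constructions, each with $K=\hh$. By \eqref{cv}, stability fails if $\E_n\nor{g_n}^2$ is unbounded with positive probability.

\medskip
\emph{The exponent $1/(2q)$.} This is the familiar obstruction of rare large observations; compare \cite{NNNM,OPW}. Suppose $n\gamma_n^{2q}$ is unbounded. Choose increasing $n_j$ with $n_j\gamma_{n_j}^{2q}\ge2^jj^{2q}$. Let $z=j/\gamma_{n_j}$ with probability $1/n_j$ for $j\ge1$, and $z=0$ otherwise. Then $\E z^{2q}\le1$, so $V(f,z)=\frac12(f-z)^2$ defines a well-posed problem of order $q$ on $\R$. For every $A>0$,
$$
\sum_n\P(\gamma_nz_n\ge A)\ge\sum_{j\ge A}\ \sum_{n<n_j}\frac1{n_j}=\infty.
$$
Since $f_{n+1}=(1-\gamma_n)f_n+\gamma_nz_n\ge\gamma_nz_n$, the sequence $\E_n|g_n|^2=2I(f_n)$ is almost surely unbounded. This settles the first, third and fifth rows.

\medskip
\emph{The exponent $1/3$.} Here a feature of small norm acquires a large coefficient. A rare observation then transfers part of that coefficient to a direction in which it is costly.

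Suppose $n\gamma_n^3$ is unbounded. By monotonicity, so is $n\gamma_{j^2n}^3$ for each fixed $j\ge1$. Put $\mu_j=4^{-j}$ and choose $n_j$ such that, with $\bar\gamma_j=\gamma_{j^2n_j}$,
$$
\mu_j^2n_j\bar\gamma_j^3\ge64j.
$$
Then $n_j\ge16^j$ and $R_j:=(\mu_jn_j\bar\gamma_j/2)^{1/2}\ge1$. Let $\{e_j,e_j'\}_{j\ge1}$ be an orthonormal basis of $\hh$. In Example~\ref{ex:ls}, give the points
$$
\mathsf a_j=(e_j/R_j,\,1),\qquad
\mathsf b_j=\big((e_j-e_j')/\sqrt2,\,0\big),\qquad
\mathsf c_j=(e_j',\,0)
$$
the masses $\mu_j$, $1/(jn_j)$ and $\mu_j$ respectively. The total is less than one, and the rest goes to $(0,0)$.

Let $A_j$ be the event that $\mathsf a_j$ occurs at least $\mu_jn_j/2$ times before time $n_j$, and that $\mathsf b_j$ first occurs at a time $T\in[n_j,j^2n_j)$. By Chebyshev's inequality and a union bound,
$$
1-\P(A_j)\le\frac4{\mu_jn_j}+\frac1j+e^{-j}\longrightarrow0.
$$
Hence almost surely infinitely many $A_j$ occur.

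For $k\le T$ we have $\scal{f_k}{e_j'}=0$. Before time $T$, the quantity $R_j-\scal{f_k}{e_j}$ changes only when $z_k=\mathsf a_j$, and is then multiplied by $1-\gamma_k/R_j^2$. On $A_j$ this gives $\scal{f_T}{e_j}\ge(1-e^{-1})R_j\ge R_j/2$. The update at time $T$ yields
$$
\scal{f_{T+1}}{e_j'}=\tfrac12\gamma_T\scal{f_T}{e_j}\ge\bar\gamma_jR_j/4.
$$
The point $\mathsf c_j$ alone now contributes at least $\mu_j\bar\gamma_j^2R_j^2/32\ge j$ to $I(f_{T+1})$, and twice as much to $\E_z\nor{\nabla V(f_{T+1},z)}^2$. So $I(f_n)$ and $\E_n\nor{g_n}^2$ are almost surely unbounded. This settles the second row.

\medskip
\emph{The exponent $1/4$.} Now the minimizer is the starting point, and the large coefficient is produced by the noise. Suppose $L=\limsup n\gamma_n^4\in(0,\infty]$. We construct a problem of order $\infty$ with a unique minimizer such that, with positive probability,
\begin{equation}\label{goal}
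\limsup_nF(f_n)\ge cL\qquad\text{and}\qquad\limsup_n\E_n\nor{g_n}^2\ge cL.
\end{equation}
This rules out strong consistency, and also stability when $L=\infty$, as the fourth row requires.

\emph{Step 1: the problem.} There are a constant $\kappa$ and an infinite set of integers $N$ along which $N\gamma_N^4\to L$ and $k\gamma_k^4\le\kappa N\gamma_N^4$ for all $k\le N$. This is clear if $L<\infty$. If $L=\infty$, take the record times of $N\gamma_N^4$. Along this set $N\gamma_N^2\to\infty$, and
\begin{equation}\label{reg}
\sum_{k<N}\gamma_k\le CN\gamma_N,\qquad\sum_{k<N}\gamma_k^2\le CN\gamma_N^2.
\end{equation}
Put $\mu_j=8^{-j^2}$ and $w_0=1$. Choose $N_1<N_2<\cdots$ in this set so that
$$
w_j:=\sqrt{\gamma_{N_j}/\mu_j}\le\mu_jw_{j-1}/j,\qquad R_j:=\gamma_{N_j}\sqrt{N_j}\ge1,
$$
and let $\eta_j=w_j/R_j\le1$.

Take $\hh=\R\oplus\ell^2\oplus\ell^2$, with elements $f=(y,x,v)$. An observation $z=(\sigma,b_1,b_2,\dots)$ has independent entries: $\sigma$ is a uniform sign, and $b_j\in\{0,1\}$ has mean $1/N_j$. Let $\psi(t)=2-t$ for $t\le1$ and $\psi(t)=\frac14(3-t)_+^2$ for $t\ge1$. Define
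$$
V(f,z)=\psi(\sigma y)+\sum_{j\ge1}\Big[\frac{\mu_j}2\sum_{\pm}(\pm y-w_j-\eta_jx_j)_+^2
+\frac{b_j}8(x_j-v_j)^2+\frac18v_j^2\Big].
$$
This loss is nonnegative and convex. Its second derivative in a direction $(y',x',v')$ is at most
$$
\Big(\frac12+2\sum_j\mu_j\Big)y'^2+\sum_j\Big(2\mu_j\eta_j^2+\frac34\Big)(x_j'^2+v_j'^2),
$$
so its gradient is $1$-Lipschitz. We have $V(0,z)=2$, and $\E\psi(\sigma y)\ge2$ by Jensen's inequality. Thus $I_*=2$. The minimizer $0$ is unique, because $F(f)=0$ forces $v=0$, then $x=0$, then $|y|\le\inf_jw_j=0$. The updates keep all $x_j$ and $v_j$ nonnegative, so along the trajectory the inner sum equals $(|y|-w_j-\eta_jx_j)_+^2$.

\emph{Step 2: an auxiliary run.} Fix a large $j$. Write $N,\mu,w,R,\eta$ for the parameters with index $j$, and put $\gamma=\gamma_N$ and $n=\lfloor N/2\rfloor$. Constants below do not depend on $j$, and $o(\cdot)$ refers to $j\to\infty$.

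Run SGD on the same data, but with $b_j$ replaced by $0$ in every observation. The modified problem still has $0$ as a minimizer, with risk $2$. In this run $v_j$ stays zero. Let $Y_k$ and $X_k$ be its coordinates $y$ and $x_j$ at time $k$, and let $P_k=(|Y_k|-w-\eta X_k)_+$. Then
$$
X_{k+1}=X_k+\gamma_k\eta\mu P_k,\qquad Y_{k+1}=Y_k+\gamma_k\sigma_k-\gamma_k\phi_k,
$$
where $\phi_k-\sigma_k$ is the $y$ component of the gradient. With $\mu'=\sum_{i>j}\mu_i=o(\mu)$,
\begin{equation}\label{force}
|\phi_k|\le\mu P_k+Y_k^2/w_{j-1}+\mu'(w+Y_k^2/w).
\end{equation}
Here we used $|\psi'(t)+1|\le t^2/2$, the bound $(|y|-w_i)_+\le y^2/w_{j-1}$ for the terms $i<j$, and $|y|\le w+y^2/w$ for the terms $i>j$.

The excess risk of the modified problem at time $k$ is at least $\mu P_k^2/2$. Summing \eqref{Edist} with $u=0$ and using \eqref{reg} gives
\begin{equation}\label{energy}
\max_{k\le N}\E(X_k^2+Y_k^2)\le CR^2,\qquad\sum_{k<N}\gamma_k\E P_k^2\le CR^2/\mu=CN\gamma w^2.
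\end{equation}
Since $|Y_k|\le P_k+w+\eta X_k$ and $\eta R=w$, it follows that
\begin{equation}\label{ysq}
\sum_{k<N}\gamma_k\E Y_k^2\le CN\gamma w^2.
\end{equation}
We also have $w/w_{j-1}=o(\mu)$ and $N\gamma w\mu=R^2/w$. Therefore \eqref{force} yields
\begin{equation}\label{upper}
\sum_{k<n}\gamma_k\E|\phi_k|\le\frac Rw\,\E X_n+o\Big(\frac{R^2}w\Big).
\end{equation}

\emph{Step 3: the noise moves $X_n$.} By \eqref{ysq} and $\gamma_k\ge\gamma$, there is a constant $A$ with $\sum_{k<n}\P(|Y_k|\le Aw)\ge n/2$. The function $\varphi(t)=\sqrt{w^2+t^2}$ is convex and $1$-Lipschitz, and $\varphi''(t)\ge c/w$ for $|t|\le(A+1)w$. Its symmetric second differences increase with the step, and $\gamma\le\min(\gamma_k,w)$. Averaging over $\sigma_k$ therefore gives
$$
\E\varphi(Y_{k+1})\ge\E\varphi(Y_k)+\frac{c\gamma^2}w\,\P(|Y_k|\le Aw)-\gamma_k\E|\phi_k|.
$$
Sum over $k<n$. By \eqref{energy}, $\E\varphi(Y_n)\le w+CR=o(R^2/w)$. Hence $\sum_{k<n}\gamma_k\E|\phi_k|\ge cR^2/w$ for large $j$, and \eqref{upper} gives $\E X_n\ge cR$. As $\E X_n^2\le CR^2$, the Paley--Zygmund inequality gives
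$$
\P(X_n\ge cR)\ge c.
$$

\emph{Step 4: the rare observation.} Let $T$ be the first time at which the true observation has $b_j=1$. It is independent of the auxiliary run, and $\P(n\le T<N)\to e^{-1/2}-e^{-1}$. The two runs have the same iterates up to and including time $T$, and $X_k$ is nondecreasing. So with probability at least $c$ we have $n\le T<N$, and the true iterate $f_{T+1}$ satisfies
$$
v_j=\gamma_TX_T/4\ge c\gamma R=c\sqrt{N\gamma_N^4}.
$$
With probability at least $c$ this happens for infinitely many $j$. For every $f$ we have $F(f)\ge v_j^2/8$ and $\E_z\nor{\nabla V(f,z)}^2\ge\P(b_j=0)\,v_j^2/16$. This proves \eqref{goal}.
\end{proof}

\begin{remark}
Decreasing square summable steps are $o(n^{-1/2})$. The case $q=1$ therefore contains both theorems of \cite{PVR}. It also covers $\gamma_n\asymp n^{-1/2}$, infinite dimension, active constraints and problems without a minimizer.
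\end{remark}

\begin{remark}
Let $\gamma_n\asymp n^{-a}$ with $0<a<1/3$. The second construction is a least squares problem with bounded data for which $\limsup I(f_n)=\infty$ almost surely, although $\E I(f_n)\to I_*$ by Lemma~\ref{lem:mean}. For $a=1/4$, SGD on the third construction is $\cvon$ stable and not strongly consistent. So $\cvon$ stability cannot replace pathwise stability as the hypothesis in Theorem~\ref{th:conv}.
\end{remark}

\appendix

\section{Remarks on the Assumptions}

\begin{itemize}
\item The bound $\gamma_0\le\frac12$ costs nothing in the positive results. Condition on $S_N$ for an $N$ with $\gamma_N\le\frac12$, and move the origin to $f_N$. This preserves the order of the problem.

\item If the gradients are uniformly bounded, as for the logistic and Huber losses with bounded features, then $\delta=0$ by \eqref{jump}. Theorem~\ref{th:conv} then gives strong consistency whenever $\gamma_n=O(n^{-a})$ for some $a>0$.

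\item Some rate of decay is needed in Theorem~\ref{th:conv}. Take $V(f,z)=\frac12(f-z)^2$, with $z$ a uniform sign, and $\gamma_n=1/\log(n+8)$. Then $|f_n|\le1$ and $\delta=0$. Almost surely, for infinitely many $n$, a run of $\lfloor\log n\rfloor$ positive signs starts at time $n$. Such a run multiplies $1-f_n$ by $e^{-1}+o(1)$, so $f_n$ does not tend to $0$.

\item Theorem~\ref{th:main} concerns classes of problems, and the constructions for $1/3$ and $1/4$ are infinite dimensional. We characterize convergence for an individual problem only under the hypotheses of Theorem~\ref{th:iff}.
\end{itemize}

\section{Two Martingale Lemmas}\label{app:mart}

Let $(\mathcal F_n)$ be a filtration. The proofs above use the following published results.

\medskip\noindent
\textbf{Robbins--Siegmund lemma} \cite{RS}. \emph{Let $X_n,\beta_n,\chi_n,\zeta_n$ be finite, nonnegative and adapted, with
$$
\E[X_{n+1}\mid\mathcal F_n]\le(1+\beta_n)X_n+\chi_n-\zeta_n.
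$$
If $\sum(\beta_n+\chi_n)<\infty$ almost surely, then almost surely $X_n$ has a finite limit and $\sum\zeta_n<\infty$.}

\medskip\noindent
\textbf{Martingale strong law} \cite[Theorem 2.18]{HH}. \emph{Let $X_n$ be integrable and $\mathcal F_{n+1}$-measurable, with $\E[X_n\mid\mathcal F_n]=0$, and let $b>0$. Then $\sum_{k<n}X_k=o(n^b)$ almost surely on the event $\sum n^{-2b}\E[X_n^2\mid\mathcal F_n]<\infty$.}

\end{document}
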